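# How Many Regions Does Domain Adaptation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The λ-shift assumption of Mansour and Schain ties a target domain to a source domain through the label proportions in the regions of a partition. Their bound uses a robust partition, whose size is exponential in the dimension. We prove that for multiclass classification no partition and no algorithm avoids this cost. Let the inputs be uniform on $\{0,1\}^d$, the target labels noiseless, and $\lambda=0$. Then $2^{\Omega(d)}$ regions or source examples are needed to predict even 1% of the labels of a constant-degree polynomial classifier, or to learn a linear classifier to inverse-polynomial error. Both bounds are optimal up to the constant in the exponent. For predictors of bounded norm, we give an SVM variant that needs only polynomially many regions.

## Introduction

A classifier is often trained on one population and used on another. Labels are available in the first (the *source* domain), while the second (the *target* domain) offers only unlabeled inputs. Nothing can be transferred unless the two are related, so a theory of domain adaptation must say what they share.

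One approach compares the domains through the hypothesis class (Ben-David et al. 2010; Mansour, Mohri, and Rostamizadeh 2009). Mansour and Schain (2012) instead split the inputs into $K$ regions and assume that the label proportions of each region change by at most a *λ-shift*. Inside a region the domains may be unrelated. Their partition comes from algorithmic robustness (Xu and Mannor 2010), so $K$ is a covering number, exponential in the dimension. Prior knowledge is therefore required about exponentially many regions.

There is good reason to hope that far fewer would do. Robustness lets the learner read a label off its region, but a learner with unlabeled target data can also combine information across regions. A halfspace is determined by its $d+1$ label-feature correlations (Chow 1961). On the uniform cube, precision $\epsilon^{O(\log^2(1/\epsilon))}$ determines it to error $\epsilon$ (De et al. 2014). Such correlations are sufficient statistics for multiclass logistic regression, and they underlie methods for learning from label proportions (Quadrianto et al. 2009; Patrini et al. 2014).

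Our main result is that this hope fails for multiclass classification. We construct *twins*: two classifiers with polynomially many labels that disagree often, although for each label all $2^d$ Fourier coefficients agree to within $2^{-\Omega(d)}$. Twins with scores of constant degree can disagree on 99% of the cube. Twins with linear scores can disagree on an inverse-polynomial fraction. It follows that adaptation needs $2^{\Omega(d)}$ regions or examples, even for a computationally unbounded learner that knows the target marginal and designs its own partition. This obstacle differs from that of Ben-David and Urner (2012), whose learner must locate the target marginal from samples.

The closest earlier lower bounds concern non-adaptive statistical queries and non-interactive local privacy. Kasiviswanathan et al. (2011) prove an exponential bound under the uniform distribution for masked parities, a class designed for that purpose. Daniely and Feldman (2019) and Dagan and Feldman (2020) treat halfspaces, but their queries must be chosen without knowing the marginal. With unlabeled data there are positive results under margin or distributional assumptions (Daniely and Feldman 2019; Su, Xu, and Wang 2022). The multiclass lower bound of Diakonikolas et al. (2025) relies on label noise. Our twins give exponential bounds in the non-adaptive models for noiseless linear classifiers under the uniform distribution.

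The main difficulty is the argument behind Chow's theorem: when the scores change, the points that switch labels all push one correlation in the same direction. We pass this imbalance along a chain of auxiliary labels, shrinking it at each step. A configuration of planes over a finite field then lets almost every input switch labels at once.

Finally, we show that robustness is unnecessary when the predictor has bounded norm. For linear classifiers of margin $\gamma$ the cost of adaptation is polynomial in $1/\gamma$, and our lower bound shows that a power of $1/\gamma$ is necessary.

## Model and Preliminaries

Let $X$ be the input space and $Y=\{1,\dots,r\}$. The target $P$ and the source $Q$ are distributions on $X\times Y$. A *classifier of degree $k$* is a map $h(x)=\arg\max_v S_v(x)$ whose scores $S_v$ are polynomials of degree at most $k$. It is *linear* if $k=1$. The classifiers we construct have a unique maximizer at every input.

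For inputs in the unit ball, a linear classifier has *margin* $\gamma$ if its scores are $Wx$ with $\|W\|_F\le1$ and the top score always leads by at least $\gamma$. The cube is placed in the unit ball by $x\mapsto(1,x)/\sqrt{d+1}$.

We write $[\cdot]$ for an indicator. For $F$ on $\{0,1\}^d$, put $\widehat F(S)=E_x[F(x)\chi_S(x)]$, where $x$ is uniform and $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$.

### λ-shift

Given a partition $X_1,\dots,X_K$ of $X$, let $\rho_i$ and $\sigma_i$ be the label distributions in $X_i$ under $P$ and $Q$.

**Definition 1** (Mansour and Schain 2012). *$P$ is a λ-shift of $Q$ with respect to the partition if $\rho_i(v)\ge(1-\lambda)\sigma_i(v)$ for all $i$ and $v$.*

Their definition also bounds $\rho_i(v)$ from above. That bound follows by summing over the other labels.

### Learners with $K$ Regions

A robust algorithm supplies a partition in which the loss is nearly constant for each region and label. We drop this requirement.

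**Definition 2.** *A learner with $K$ regions and $m$ examples knows the target marginal $P_X$ and chooses, possibly at random, a partition into at most $K$ sets. It then receives $m$ labeled examples from a source $Q$ of which $P$ is a λ-shift with respect to that partition, and outputs any classifier.*

The assumption refers to the partition, so the source may depend on it. The target may not.

## Lower Bounds on the Number of Regions

**Theorem 1.** *There are constants $c,C>0$ such that the following holds for all large $d$. Let $P_X$ be uniform on $\{0,1\}^d$, let $\lambda=0$, and consider any learner with $K,m\le2^{cd}$.*

*(a) On some target labeled by a classifier of degree 162 with at most $d^C$ labels, its expected accuracy is below $1/100$.*

*(b) On some target labeled by a linear classifier with at most $d^C$ labels and margin $2^{-Cd}$, its expected error is at least $d^{-C}$.*

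*The sources witnessing these bounds have uniform marginals. Both conclusions also hold for a learner given all of $Q$, provided $\lambda\ge2^{-cd}$ and each of its regions has mass at least $2^{-cd}$.*

The exponent has the right order. With $2^d$ singleton regions and $\lambda=0$, a source with uniform marginal equals the target, and polynomially many examples suffice. We have not optimized the constants.

**Definition 3.** *Classifiers $h,h'$ are $\eta$-twins if $\Delta_v=[h=v]-[h'=v]$ satisfies $|\widehat{\Delta_v}(S)|\le\eta$ for every label $v$ and every $S$.*

**Theorem 2.** *For all large $d$ there are $2^{-\Omega(d)}$-twins on $\{0,1\}^d$, with $\mathrm{poly}(d)$ labels, of each of the following kinds:*

*(a) of degree 162, disagreeing with probability at least $0.99$;*

*(b) linear with margin $2^{-O(d)}$, disagreeing with probability at least $1/\mathrm{poly}(d)$.*

The next three sections prove Theorem 2. We first deduce Theorem 1, by an averaging argument familiar from statistical query bounds (Blum et al. 1994).

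*Proof of Theorem 1.* Let $f_1,\dots,f_N$ be pairwise $\eta$-twins, and put
$$A=E_x\max_v\Pr_j[f_j(x)=v].$$
Draw $j$ and $s\in\{0,1\}^d$ uniformly, and label the target by $f_j(x\oplus s)$. The shift preserves degrees and changes margins by at most a polynomial factor.

Fix the learner's partition. Let the source $Q_{s,j}$ draw $x$ uniformly and then draw a label from the target's label distribution $\rho^j_i$ in the region of $x$. The target is a 0-shift of this source. With $\Delta_v=[f_j=v]-[f_1=v]$,
$$\mathrm{TV}(Q_{s,j},Q_{s,1})=\tfrac12\sum_{i,v}\Big|E_x\big[1_{X_i}(x)\Delta_v(x\oplus s)\big]\Big|.$$
By Parseval's identity, the mean square over $s$ of the $(i,v)$ term is
$$\sum_S\widehat{1_{X_i}}(S)^2\,\widehat{\Delta_v}(S)^2\le\eta^2P(X_i).$$
Hence
$$E_s\,\mathrm{TV}(Q_{s,j},Q_{s,1})\le r\eta\sqrt K. \tag{1}$$
If the examples came from $Q_{s,1}$ regardless of $j$, the expected accuracy would be at most $A$. So the actual expected accuracy is at most $A+mr\eta\sqrt K$. Average over the partition and fix the worst $(s,j)$.

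For (b), use the pair of Theorem 2(b), for which $A\le1-1/\mathrm{poly}(d)$. For (a), put seven copies of the pair of Theorem 2(a) on disjoint sets of coordinates. Use 7-tuples as labels and add the scores. Choosing one twin in each copy gives $N=128$ classifiers. Fourier coefficients multiply across copies, so these are pairwise $2^{-\Omega(d)}$-twins, and $A\le0.505^7<0.009$. In both cases a small enough $c$ gives the claim.

For the last statement, suppose that $\sum_j\mathrm{TV}(Q_{s,j},Q_{s,1})\le\lambda\min_iP(X_i)$. Then $\sum_v\min_j\rho^j_i(v)\ge1-\lambda$ in every region. Normalizing these minima gives a single source of which all $N$ targets are λ-shifts. By (1) and Markov's inequality, this happens for all but a $2^{-\Omega(d)}$ fraction of $s$ when $c$ is small. □

The same computation applies to any query $\phi:X\times Y\to[-1,1]$. Its expectations under the $j$th and first targets differ by at most $r\eta$ on average over $s$. By Markov's inequality and a union bound, (a) and (b) also hold for algorithms making $2^{cd}$ non-adaptive statistical queries of tolerance $2^{-cd}$. The simulation of Kasiviswanathan et al. (2011), which has polynomial overhead and preserves non-adaptivity, extends this to non-interactive locally private learning with a constant privacy parameter.

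## A General Scheme for Constructing Twins

Split the coordinates into blocks of $n=\lfloor d/6\rfloor$ bits. Every score will be a function of at most six linear forms, each on its own block.

Call a quantity *negligible* if it is $2^{-\Omega(n)}$, uniformly in all indices. Write $F\approx F'$ if every Fourier coefficient of $F-F'$ is negligible. This relation is preserved by sums of polynomially many terms with polynomially bounded coefficients. To verify it, we may fix some blocks arbitrarily and verify it in the remaining ones.

### Hidden Linear Forms

We first show that suitable forms hide their fine structure from all characters. They are random subset sums, whose use as hash functions goes back to Impagliazzo and Naor (1996). Let $U=2^n+1$.

**Lemma 1.** *For each integer $3\le M\le\mathrm{poly}(n)$ there is a linear form on a block with weights in $\{0,\dots,M-1\}$, called an $M$-form, and there is a form $u$ with weights in $\{0,\dots,U-1\}$, such that the following hold.*

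*(i) If $\xi$ is an $M$-form and $L\le M$ is odd, then $[\xi\equiv a \bmod L]\approx1/L$ for every $a$.*

*(ii) Let $z$ be an $M'$-form on another block, and let $\psi(\xi)=\sum_l\psi_l\xi^l$ have integer coefficients with $\sum_l|\psi_l|(nM)^l\le M'$. Then (i) remains true after multiplying both sides by $[z=z_0+2\psi(\xi)]$, for any integer $z_0$.*

*(iii) For $\theta\in[0,1]$, the function $I_\theta=[u\bmod U<\lfloor\theta U\rfloor]$ satisfies $I_\theta\approx\theta$.*

*(iv) Let $\tau$ be a $7n^3$-form. Suppose $G:\mathbb Z\to\mathbb R$ is supported on a translate of $\{0,2,\dots,2n^3\}$, has $\sum|G|=O(1)$, and is orthogonal to all polynomials of degree at most $n$. Then $G(\tau)\approx0$.*

*Proof.* Write $\mathrm{ex}(y)=\exp(2\pi\sqrt{-1}\,y)$, and let $\|y\|$ be the distance from $y$ to $\mathbb Z$. For $\xi=\sum_iw_ix_i$ define
$$\Phi(\omega)=\prod_i\max\{|\cos\pi\omega w_i|,|\sin\pi\omega w_i|\}.$$
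For every character $\chi$ and monomial $x^T$ in the bits,
$$\big|E[\chi\,x^T\,\mathrm{ex}(\omega\xi)]\big|\le\Phi(\omega), \tag{2}$$
since coordinate $i$ contributes a factor of modulus $|\cos\pi\omega w_i|$, $|\sin\pi\omega w_i|$ or $1/2$.

Draw the weights uniformly from $\{0,\dots,M-1\}$. If $\|2\omega\|\ge1/M$, summing a geometric series gives $|E\cos4\pi\omega w_i|\le1/2$. Since $\cos^4y+\sin^4y=(3+\cos4y)/4$, we obtain
$$E\,\Phi(\omega)\le(7/8)^{n/4}.$$
This applies to $\omega=k/L$ whenever $L\le M$ is odd and $0<k<L$. So we can fix weights for which
$$\sum_{L\le M\text{ odd}}\ \sum_{0<k<L}\Phi(k/L)+\int_{\|2\omega\|\ge1/M}\Phi(\omega)\,d\omega$$
is negligible, the integral being over $[0,1]$. Likewise, fix weights for $u$ that make $\sum_{0<k<U}\Phi(k/U)/\min(k,U-k)$ negligible.

Part (i) follows from (2) and
$$[\xi\equiv a]-1/L=L^{-1}\sum_{0<k<L}\mathrm{ex}(k(\xi-a)/L).$$
Part (iii) follows in the same way, because the $k$th Fourier coefficient of an interval in $\mathbb Z_U$ has modulus at most $1/\min(k,U-k)$.

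For (ii), write the extra factor as $\int_0^1\mathrm{ex}(\omega(z-z_0-2\psi(\xi)))\,d\omega$. Frequencies with $\|2\omega\|\ge1/M'$ contribute negligibly, by (2) for $z$. At any other frequency, $\mathrm{ex}(-2\omega\psi(\xi))=\mathrm{ex}(\varphi\psi(\xi))$ for some $|\varphi|<1/M'$. Expand this as a power series in the bits. Its coefficients have total modulus at most $\exp(2\pi)$, so (2) at the frequencies $k/L$ finishes the argument.

For (iv), use
$$E[\chi G(\tau)]=\int_0^1\Big(\sum_yG(y)\,\mathrm{ex}(-\omega y)\Big)E[\chi\,\mathrm{ex}(\omega\tau)]\,d\omega.$$
Frequencies with $\|2\omega\|\ge1/(7n^3)$ contribute negligibly. At the others, the inner sum pairs $G$ with a constant phase times $\mathrm{ex}(\varphi s)$, where $0\le s\le n^3$ and $|2\pi\varphi s|<1$. The Taylor polynomial of degree $n$ contributes zero, and the remainder is $O(1/(n+1)!)$. □

### Transfers and Levers

Fix a $7n^3$-form $\tau$ and define the *position* $t=\tau+\tau_0$, where the integer $\tau_0$ will be chosen later. Write $\delta_y=[t=y]$.

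Labels will be grouped into *types*. A type $a$ has two *potentials* $p_a(t)$ and $p'_a(t)$, which break ties in $h$ and $h'$ respectively.

**Definition 4.** *A transfer $e$ consists of a receiving type $a_e$, a sending type $b_e$, a position $t_e$ and a weight $\theta_e\ge0$, such that*
$$p_{a_e}(t_e)>p_{b_e}(t_e),\qquad p'_{a_e}(t_e)<p'_{b_e}(t_e). \tag{3}$$
*Put $s_a(e)=[a=a_e]-[a=b_e]$. The balance of type $a$ in a system of transfers is $G_a=\sum_es_a(e)\theta_e\delta_{t_e}$.*

Balances always sum to zero. We merge transfers with the same types and position by adding their weights.

Let $J=\lceil n/\log n\rceil$ and $H\ge1$. The *ground* type has $p=p'=0$. For $0\le\ell\le J$, $\nu=\pm1$ and integers $0\le y\le10n^4$, the *lever* type $(\ell,\nu,y)$ has
$$p(t)=\nu H(2n^3)^\ell(y+1-t),\qquad p'=-p.$$
There are $O(n^5)$ levers.

Condition (3) lets the lever $(0,+,y)$ receive from the ground at $y$, but not pay it back there. The next lemma imitates the forbidden repayment. It is a dual form of the growth argument of Beigel (1994); see also Thaler (2016). The use of nodes at squares follows Špalek (2008).

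**Lemma 2.** *Let $0\le y\le8n^4$, $\nu=\pm1$ and $\theta\in[0,1]$. There are transfers among the levers and the ground, each of weight at most $2\theta$, under which $(0,\nu,y)$ has balance $\approx-\nu\theta\delta_y$ and every other lever has balance $\approx0$. Their types and positions come from a fixed list of size $O(n^6)$.*

*Proof.* Take the nodes $1$ and $nk^2$ for $1\le k\le n$. Lagrange interpolation gives coefficients $c_s$ with $f(0)=\sum_sc_sf(s)$ for all $f$ of degree at most $n$, and
$$|c_{nk^2}|=\frac1{nk^2-1}\cdot\frac{2(n!)^2}{(n-k)!\,(n+k)!}\le\frac2{nk^2-1}.$$
Thus $\sum_{s\ne1}|c_s|\le4/n$ and $0<c_1\le2$. By Lemma 1(iv), $\sum_sc_s\delta_{y+2s}\approx\delta_y$ for every $y$.

To *discharge* an amount $\theta$ from a lever $(\ell,\nu,y)$ with $\ell<J$, add $-\nu\theta c_s\delta_{y+2s}$ to its balance for each node $s$, as follows.

- If $c_s>0$, use a transfer with the ground. The lever's potential at $y+2s$ has sign $-\nu$, so (3) holds.
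- If $c_s<0$, use a transfer with $(\ell+1,-\nu,y+2s)$. The first lever's potential minus the second's is $\nu H(2n^3)^\ell(1-2s+2n^3)$ there. This has sign $\nu$, so (3) holds again.

The discharged lever gains $\approx-\nu\theta\delta_y$. A partner at the next level gains $-\nu\theta|c_s|\delta_{y+2s}$, which we cancel by discharging $\theta|c_s|$ from it.

Start at $(0,\nu,y)$ and proceed level by level. Positions stay at most $8n^4+2n^3J\le10n^4$. The amounts at level $\ell$ total at most $\theta(4/n)^\ell$, so the balances left at level $J$ are negligible. Each lever is discharged through $n+1$ fixed transfers. □

## Twins with Linear Scores

We realize types by *row* labels and transfers by *column* labels. A column takes inputs from rows of one type and gives an indistinguishable set of inputs to rows of another. *Guard* labels, which behave identically in both twins, set the weights.

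*Proof of Theorem 2(b).* Let $H=1$. Transfer weight $1/2$ from the ground to $(0,+,0)$ at position $0$, and call this transfer $e_0$. Apply Lemma 2 to that lever with $\theta=1/2$. All weights are at most 1, and $G_a\approx0$ for every lever. The same holds for the ground, because balances sum to zero.

**Scores.** Take an odd $L=O(n^7)$ large enough to assign distinct residues mod $L$ to the types, and separately to the pairs $(e,k)$ with $e$ a transfer and $0\le k<n$. Let $\alpha,\beta$ be $L$-forms and $z$ an $(nL)^2$-form. For $0\le i,j<nL$, row $i$ and column $j$ have base scores
$$R_i=2i\alpha-i^2-(z-z_0)/2,\qquad C_j=2j\beta-j^2,$$
where the integer $z_0$ is chosen below.

Call $(i,j)$ *live* if $j\equiv(e,k)$ for some pair $(e,k)$ and $i$ is congruent to $a_e$ or $b_e$. A live pair has four guards, with scores $(R_i+C_j)/2+\mu g$, where $g$ is one of
$$t-t_e-\tfrac12,\qquad t_e-t-\tfrac12,\qquad kU-u-\tfrac14,\qquad u-kU-\lfloor\theta_eU\rfloor+\tfrac34.$$
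All four are negative exactly when $t=t_e$ and $u$ lies in $V_{e,k}=[kU,\,kU+\lfloor\theta_eU\rfloor)$. Every other pair has one guard, with $g=1$. Always $|g|\ge1/4$, and positive values belonging to different guards of one pair differ by at least $1/4$. Choose $\mu=2^{-O(n)}$ so that $\mu|g|\le1/8$ throughout the cube.

To obtain $h$, add $\mu'p_a(t)$ to every row of type $a$, and add $\mu'(p_{a_e}(t_e)+p_{b_e}(t_e))/2$ to every column of transfer $e$. To obtain $h'$, do the same with $p'$. Since $(2n^3)^J=2^{O(n)}$, some $\mu'=2^{-O(n)}$ keeps all these additions below $\mu/10$ in absolute value. All scores are affine in $x$.

**Winners.** We have $R_i=R_\alpha-(i-\alpha)^2$ and $C_j=C_\beta-(j-\beta)^2$. There are three cases.

1. If $R_\alpha\ne C_\beta$, they differ by at least $1/2$. The larger exceeds every other base score by at least $1/8$, so it wins in both classifiers.
2. If $R_\alpha=C_\beta$ and a guard of $(\alpha,\beta)$ has $g>0$, the largest such guard wins in both.
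3. Otherwise $z=z_0+2\alpha^2-2\beta^2$, the pair $(\alpha,\beta)$ is live, $t=t_e$ and $u\in V_{e,k}$. Only row $\alpha$ and column $\beta$ can win. By (3), if $\alpha\equiv a_e$ then the row wins in $h$ and the column in $h'$. If $\alpha\equiv b_e$, the roles are reversed.

In each case the winner leads by $2^{-O(n)}$. All coefficients are at most $2^{O(n)}$, which gives the margin.

**Fourier coefficients.** Guards, and rows and columns with unassigned residues, have $\Delta=0$. For a row $i$ of type $a$, let $Z=[\alpha=i][z=z_0+2i^2-2\beta^2]$. By Lemma 1(ii) and (iii),
$$\Delta=Z\sum_{e,k}s_a(e)[\beta\equiv(e,k)]\,\delta_{t_e}[u\in V_{e,k}]\approx\frac ZL\sum_es_a(e)\delta_{t_e}I_{\theta_e}\approx\frac ZL\,G_a\approx0.$$
For a column $j\equiv(e,k)$, Lemma 1(ii) gives
$$\Delta=[\beta=j]\,\delta_{t_e}[u\in V_{e,k}][z=z_0-2j^2+2\alpha^2]\big([\alpha\equiv b_e]-[\alpha\equiv a_e]\big)\approx0.$$
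These estimates hold for all $z_0$ and $\tau_0$.

**Disagreement.** Consider the event that $\alpha\equiv a_{e_0}$ and that, for some $k$, $\beta\equiv(e_0,k)$ and $u\in V_{e_0,k}$. By Lemma 1 it has probability at least $1/(3L^2)$. The pair $(-\tau,\ z-2\alpha^2+2\beta^2)$ takes polynomially many values. Let $(\tau_0,z_0)$ be its most likely value on this event. Then case 3 has probability at least $1/\mathrm{poly}(n)$. □

## Twins with Polynomial Scores

Transfers move very little probability, so they cannot by themselves produce constant disagreement. We therefore first exchange labels on almost all inputs, in a rapidly oscillating pattern. The imbalance this leaves is small enough for transfers to cancel. Each type must own a large set where the exchange happens, and also a private set where it can be corrected. The tangent planes of an elliptic paraboloid over a finite field, a classical configuration, provide both.

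*Proof of Theorem 2(a).* Let $k=40$ and $\Lambda=1000k$.

**The pattern.** Let $f$ minimize $\sum_{0\le s<\Lambda}|f(s)|$ among monic polynomials of degree $k$. The subgradient optimality condition gives $g:\{0,\dots,\Lambda-1\}\to[-1,1]$ that equals $\operatorname{sign}f$ off the roots of $f$ and is orthogonal to all polynomials of degree below $k$. So $|g|=1$ at all but $k$ points, and each of $\{g>0\}$ and $\{g<0\}$ is a union of at most $2k+1$ intervals.

We claim that some $D$ on $\{0,\dots,n^3\}$ has the same moments as $g$ up to degree $n$ and satisfies $\sum|D|=O(n^{-k})$. Let $p$ have degree at most $n$, with $|p|\le1$ at these integers. On $[0,n^3]$, Markov's inequality for polynomials gives $\|p'\|_\infty\le(2/n)\|p\|_\infty$. Hence $\|p\|_\infty\le2$ and $\|p^{(k)}\|_\infty\le2(2/n)^k$. Taylor's theorem now gives $|\sum gp|=O(n^{-k})$, and the Hahn–Banach theorem supplies $D$.

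Divide the positions into windows of length $2\Lambda$. For window $w$ and $b\in\{0,1\}$, put
$$g_w(2\Lambda w+2s+b)=g(s),\qquad D_w(2\Lambda w+2s+b)=D(s),$$
and let both functions vanish elsewhere. Lemma 1(iv), applied to each parity, gives
$$g_w(t)\approx D_w(t). \tag{4}$$
By averaging, choose $0\le\tau_0<2\Lambda$ so that, with probability at least $0.999$, $|g_w(t)|=1$ for the window $w$ containing $t$. We use only the $O(n^4)$ windows meeting $[0,\,7n^4+2\Lambda)$. Their functions $D_w$ are supported in $[0,8n^4]$.

**The planes.** Take a prime $q\equiv3\pmod4$ in $[n^6,2n^6]$, which exists for large $n$. For $a\in\{0,\dots,q-1\}^2$ let
$$\Pi_a=\{(\alpha,z)\in\mathbb F_q^2\times\mathbb F_q:\ z=2a\cdot\alpha-a\cdot a\}.$$
The point $\pi_a=(a,\,a\cdot a)$ lies on $\Pi_b$ exactly when $(a-b)\cdot(a-b)=0$. Since $-1$ is not a square mod $q$, this means $b=a$. We call $\pi_a$ the *private point* of $a$. No two planes are parallel, so a uniform point lies on them pairwise independently, each with probability $1/q$.

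Assign distinct planes to the ground and the levers. For each window $w$ and sign $\nu$, assign $nq$ further planes to new types, which form *team* $(w,\nu)$. This uses $O(n^5q)<q^2$ planes. We identify each type with the index of its plane.

Let $F_{w,\nu}$ be a polynomial of degree at most $4k+2=162$ that is at least 2 where $\nu g_w>0$ and at most $-2$ at all other integers. It is obtained by placing roots at the half-integer ends of the maximal intervals of $\{\nu g_w>0\}$. Give the team types distinct priorities $\zeta_a\in(0,1)$. A type $a$ in team $(w,\nu)$ has
$$p_a=F_{w,\nu}+\zeta_a,\qquad p'_a=F_{w,-\nu}+\zeta_a.$$
Choose $H$ larger than the absolute values of all these potentials on $[0,10n^4]$.

Call a point of $\mathbb F_q^3$ *good for $w$* if it lies on a plane of each team of $w$, and on no lever or ground plane. By Chebyshev's inequality and a union bound, a fraction $1-O(1/n)$ of the points are good for $w$.

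For $a$ in team $(w,\nu)$, consider the points of $\Pi_a$ that are good for $w$ and lie on no teammate's plane of higher priority. Let $S_a\subseteq\mathbb F_q^2$ be the set of their $\alpha$-coordinates. Each team divides the good points among its members, so
$$\sum_{a\in\text{team }(w,+)}|S_a|=\sum_{a\in\text{team }(w,-)}|S_a|. \tag{5}$$

**The transfers.** Let $L_0=3q^2n^3$ and $L=1000L_0+1$. We give each type $a$ in team $(w,\nu)$ the balance
$$G_a=-\nu\,(L-L_0)\,|S_a|\,D_w. \tag{6}$$
A positive value at position $y$ is received from the lever $(0,-,y)$, and a negative value is sent to $(0,+,y)$. The choice of $H$ ensures (3). We then cancel that lever's balance by Lemma 2.

The absolute values in (6), summed over all types and positions, total $O(q^4Ln^{-k})=O(1/n)$. So all weights are at most 1. There are at most $2q^2(n^3+1)+O(n^6)\le L_0$ transfers. Every lever has balance $\approx0$. The team balances sum to zero by (5), so the ground also has balance $\approx0$.

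Reserve $L_0$ residues mod $L$ and assign distinct reserved residues to the transfers. Call the other $L-L_0$ residues *free*.

**Scores.** Let $\alpha_1,\alpha_2$ be $q$-forms, $z$ an $nq^2$-form and $\beta$ an $L$-form. The *state* $\xi=(\alpha_1,\alpha_2,z,\beta,t)$ takes polynomially many values. Define its weight $\theta(\xi)$ as follows.

- *Exchange states.* If $\beta$ is free, $t$ is in window $w$, and $(\alpha,z)\bmod q$ is good for $w$, then $\theta(\xi)=|g_w(t)|$.
- *Transfer states.* If $\beta\equiv e$, $t=t_e$, and $(\alpha,z)\bmod q$ is $\pi_{a_e}$ or $\pi_{b_e}$, then $\theta(\xi)=\theta_e$.
- In all other states, $\theta(\xi)=0$.

Choose $M_1\ll M_2\ll M_3$ successively large enough. For each type $a$, and each of the polynomially many integers $i$ for which the square below can vanish, row $(a,i)$ has score
$$p_a(t)-M_1(z-2a\cdot\alpha+a\cdot a-qi)^2.$$
For each transfer $e$ and each $0\le j<nL$ with $j\equiv e$, column $j$ has score
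$$\tfrac12\big(p_{a_e}(t_e)+p_{b_e}(t_e)\big)-M_1(\beta-j)^2.$$
For each state $\xi_0$, and each maximal interval $[u_1,u_2]$ of integers in $[0,nU)$ on which $I_{\theta(\xi_0)}=0$, a guard has score
$$M_2\big(u-u_1+\tfrac12\big)\big(u_2+\tfrac12-u\big)-M_3\|\xi-\xi_0\|_2^2.$$
These scores define $h$. Replacing $p$ by $p'$ defines $h'$. There are polynomially many labels, and all degrees are at most 162.

**Winners.** If $I_{\theta(\xi)}=0$, the same guard wins in both classifiers. Otherwise all guards lose, and only rows and columns whose squared term vanishes compete.

In an exchange state no column, lever or ground label competes. Put $\nu=\operatorname{sign}g_w(t)$. The winner in $h$ is the highest-priority competing row of team $(w,\nu)$. The winner in $h'$ is that of team $(w,-\nu)$.

In a transfer state the point is private, so exactly one row and one column compete. By (3), a row of type $a_e$ wins only in $h$, and a row of type $b_e$ wins only in $h'$.

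In particular $h\ne h'$ on every exchange state of weight 1. By Lemma 1(i), these states have probability at least $0.999^2-O(1/n)>0.99$.

**Fourier coefficients.** Guards have $\Delta=0$. For a column $j\equiv e$, Lemma 1(i) applied to $\alpha_1,\alpha_2,z$ gives
$$\Delta=[\beta=j]\,\delta_{t_e}I_{\theta_e}\big([(\alpha,z)\equiv\pi_{b_e}]-[(\alpha,z)\equiv\pi_{a_e}]\big)\approx0.$$
For a row $(a,i)$ of team $(w,\nu)$, let $Z=[z=2a\cdot\alpha-a\cdot a+qi]$. Then
$$\Delta=Z\Big([\beta\text{ free}][\alpha\bmod q\in S_a]\,\nu\operatorname{sign}(g_w(t))\,I_{|g_w(t)|}+[\alpha\equiv a]\sum_es_a(e)[\beta\equiv e]\,\delta_{t_e}I_{\theta_e}\Big).$$
Apply Lemma 1(iii) to $u$, (i) to $\beta$, and (ii) to $\alpha_1$ and then $\alpha_2$. This yields
$$\Delta\approx\frac Z{q^2L}\Big(\nu(L-L_0)|S_a|\,g_w(t)+G_a\Big)\approx0$$
by (4) and (6). For a lever or ground row the first term is absent and $G_a\approx0$. □

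## Domain Adaptation SVM with Few Regions

We close with the upper bound for predictors of bounded norm. Its principle, that some losses depend on the labels only through label-feature means, is due to Quadrianto et al. (2009) and Patrini et al. (2014). Daniely and Feldman (2019) use it for margin halfspaces. We supply a partition that recovers these means under λ-shift.

Let $X$ be the unit ball of $\mathbb R^d$. We use the smoothed multiclass hinge loss of Martins and Astudillo (2016):
$$l(W,(x,y))=\Psi(Wx)-(Wx)_y,\qquad\Psi(s)=\max_p\big\{p\cdot s+\tfrac12(1-\|p\|^2)\big\},$$
where $p$ ranges over distributions on $Y$. The loss vanishes when $y$ leads by 1, and is at least $1/4$ when $y$ is not the unique winner. Let $\mathcal L_P(W)$ be its expectation under $P$.

**Theorem 3.** *For $\epsilon\in(0,1)$ and $B>0$ there is a learner with $K\le11d^3/\epsilon^2$ regions such that, for every target and all sources with $P(X_i)\le C_0Q(X_i)$, its output satisfies*
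$$E\,\mathcal L_P(\widehat W)\le\min_{\|W\|_F\le B}\mathcal L_P(W)+6B\Big(\epsilon+\lambda+\sqrt{C_0K/m}\Big).$$
*If the target has margin $\gamma$, then with $B=1/\gamma$ the expected error is at most $24(\epsilon+\lambda+\sqrt{C_0K/m})/\gamma$.*

*Proof.* Round each coordinate of $x$ toward zero to a multiple of $\epsilon/\sqrt d$, obtaining $\bar x$. A *cell* is a set of inputs with the same $\bar x$. Choose a probability vector $q$ with $q_j\ge\max\{1/(2d),\,E\bar x_j^2/2\}$.

Each cell of mass at least $\epsilon^2/(8d^3)$ is its own region and receives the vector $a=\bar x$. Each lighter cell independently draws $j\sim q$ and receives $a=(\bar x_j/q_j)\mathbf e_j$. Light cells with the same $(j,\bar x_j)$ form a region. There are at most $8d^3/\epsilon^2+d(2\sqrt d/\epsilon+1)$ regions, and $a$ has a constant value $a_i$ on region $X_i$.

In a light cell, $Ea=\bar x$, $E\|a\|^2\le2d$ and $E\|a\|^4\le8d^3$. Independence across cells gives
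$$E\,\big\|E_P[\mathbf e_y(a-x)^\top]\big\|_F\le2\epsilon. \tag{7}$$
It also shows that $\Sigma=E_P[aa^\top]$ satisfies $E\Sigma\preceq3I$ and $E\|\Sigma-E\Sigma\|_F\le1$. Hence $E\|\Sigma\|_{\rm op}^{1/2}\le2$.

Let $\hat\sigma_i$ be the empirical label distribution of the $m_i$ source examples in $X_i$, chosen arbitrarily if $m_i=0$. Put $\widehat M=\sum_iP(X_i)\hat\sigma_ia_i^\top$. The learner solves the convex program
$$\min_{\|W\|_F\le B}\ E_{P_X}\Psi(Wx)-\langle W,\widehat M\rangle.$$
With $M=E_P[\mathbf e_yx^\top]$ in place of $\widehat M$, the objective is $\mathcal L_P(W)$. So the excess loss is at most $2B\|\widehat M-M\|_F$.

The λ-shift gives $\|\sigma_i-\rho_i\|\le\sqrt2\lambda$. Given the partition,
$$E\|\hat\sigma_i-\sigma_i\|^2\le E\frac2{m_i+1}\le\frac2{mQ(X_i)}.$$
Moreover,
$$\Big\|\sum_iP(X_i)(\hat\sigma_i-\rho_i)a_i^\top\Big\|_F\le\|\Sigma\|_{\rm op}^{1/2}\Big(\sum_iP(X_i)\|\hat\sigma_i-\rho_i\|^2\Big)^{1/2}.$$
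Together with (7), these give $E\|\widehat M-M\|_F\le2\epsilon+2\sqrt2\,(\lambda+\sqrt{C_0K/m})$, which proves the bound. □

For $\lambda=0$ and equal marginals, Theorem 3 reaches error $d^{-C}$ with $K,m\le\mathrm{poly}(d/\gamma)$. At $\gamma=2^{-Cd}$, Theorem 1(b) shows that smaller error requires $\max(K,m)\ge\gamma^{-c/C}$. Thus the polynomial dependence on the margin cannot be removed, even when the target marginal is known and uniform.
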